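# The Query Complexity of Maximum-Likelihood Quantum State Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-likelihood quantum state tomography learns a density matrix under the logarithmic loss. The loss is neither Lipschitz nor smooth, and the best known nearly dimension-free algorithms need $O(\epsilon^{-1}\log d)$ gradients to reach error $\epsilon$ in dimension $d$. We ask how far this can be accelerated, and show that the optimal exponent for deterministic algorithms is $3/4$. We give an algorithm that uses $\widetilde O(\epsilon^{-3/4})$ gradients on every instance. We also prove that every deterministic algorithm needs $\Omega(\epsilon^{-3/4})$ queries to the measurement map and its adjoint, even for noiseless data from a pure state of dimension $\mathrm{poly}(1/\epsilon)$. So the rate $1/T$ can be improved to $T^{-4/3}$, and the usual accelerated rate $1/T^2$ cannot be reached.

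## 1 Introduction

Many learning problems amount to fitting a density matrix under the logarithmic loss. The main example is quantum state tomography, where maximum likelihood is a standard estimator [Hra97]. When all matrices are diagonal, the problem includes the estimation of mixture weights, Poisson inverse problems, and log-optimal portfolio selection [Cov84]. Its online and stochastic versions have been studied in learning theory [ZAK22, TCL24].

The dimension grows exponentially with the number of qubits, so we want iteration counts that are nearly independent of it. However, the derivatives of the loss are unbounded, and the standard theory of accelerated methods does not apply. To our knowledge, the best nearly dimension-free guarantee is error $O(\log d/T)$ after $T$ gradients [LCL21, Zha22], and no matching lower bound is known. This leaves the following question:

> *Can maximum-likelihood tomography be accelerated on every instance, and what is the best possible rate?*

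An instance consists of nonzero positive semidefinite matrices $M_1,\dots,M_n\in\mathbb C^{d\times d}$ and a probability vector $c$ of observed frequencies. The goal is to minimize
$$f(\rho)=-\sum_{j=1}^n c_j\log\operatorname{tr}[M_j\rho]$$
over density matrices $\rho$. In one query, an algorithm may apply the measurement map $X\mapsto(\operatorname{tr}[M_jX])_j$ and its adjoint $y\mapsto\sum_jy_jM_j$. A gradient costs two queries. The model also covers dual and primal-dual methods.

### 1.1 Main Result

**Theorem 1.1** (Informal statement of Theorem 3.2 and Theorem 3.8). *Consider finding a density matrix whose loss is within $\epsilon$ of the minimum.*

1. *(Lower bound) Every deterministic algorithm makes $\Omega(\epsilon^{-3/4})$ queries on some instance with $d,n\le\mathrm{poly}(1/\epsilon)$.*
2. *(Upper bound) A deterministic algorithm makes $O(\epsilon^{-3/4}\log^2(d/\epsilon)+\log^3(d/\epsilon))$ queries on every instance.*

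The lower bound extends to randomized algorithms that receive values and gradients with inverse-polynomial precision (Theorem 3.7).

### 1.2 Related Work

**Maximum-Likelihood Tomography.** Practical methods include the diluted fixed-point iteration [RHKL07] and accelerated projected gradient [SZN17]. Lin, Cheng and Li [LCL21] proved the rate $O(\log d/T)$ for a matrix version of Cover's method. Zhao [Zha22] obtained this rate over symmetric cones, and Chu and Li [CL26] treat the multiplicative gradient method through mirror descent. The guarantees for Frank–Wolfe [ZF23] and stochastic methods [TCL24] depend polynomially on the size of the instance.

**Acceleration without Smoothness.** Relative smoothness alone does not let Bregman gradient methods beat $1/T$ [DTdB22]. Accelerated versions need a further scaling property [HRX21]. Positivity of the data can help: Diakonikolas and Kornowski [DK26] improved the width-independent complexity of packing and covering linear programs from $\epsilon^{-2}$ to $\epsilon^{-1}$. Their variable is a vector, whereas ours is a matrix.

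**Techniques.** Our outer loop follows accelerated proximal schemes [Gul92, DN20] and online-to-batch conversion [Cut19]. It uses matrix multiplicative weights [TRW05, AK07], with a floor on the weights in the spirit of [HW98]. The inner loop uses the factorization of [BM03], and makes an almost convex function convex by a proximal term, as in [CDHS18]. Our lower bound uses a resisting oracle and a chain [NY83, Nes04]; see [OX21, KS25] for matrix-vector queries. Our use of Tverberg's theorem is taken from the construction of quantum codes in [KLV00].

**Roadmap.** Section 2 sets up notation and the model. Section 3 proves the lower and upper bounds. Section 4 discusses the results, and Section 5 concludes. Appendix A contains the deferred proofs.

## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 lists the standard results we use, and Section 2.3 defines the model.

### 2.1 Notation

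For Hermitian $A,B$, we write $\langle A,B\rangle=\operatorname{tr}[AB]$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For vectors, $\|\cdot\|_1$ is the $\ell_1$ norm. We view $\mathbb C^{d\times d}$ as a real Euclidean space with inner product $\operatorname{Re}\operatorname{tr}[U^\dagger V]$. A density matrix is a matrix $\rho\succeq0$ of trace one. Logarithms are natural, $d\ge2$, and $\epsilon\in(0,1)$.

### 2.2 Standard Tools

**Fact 2.1** (Hellinger and Pinsker inequalities). *Probability vectors $c,p$ satisfy*
$$\sum_j(\sqrt{c_j}-\sqrt{p_j})^2\le \mathrm{KL}(c\|p),\qquad \|c-p\|_1\le\sqrt{2\,\mathrm{KL}(c\|p)}.$$

**Fact 2.2** (Golden–Thompson). *Hermitian $A,B$ satisfy $\operatorname{tr}[e^{A+B}]\le\operatorname{tr}[e^Ae^B]$.*

**Fact 2.3** ([Tve66]). *Any $W(t+1)+1$ points in $\mathbb R^t$ can be partitioned into $W+1$ groups whose convex hulls have a common point.*

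**Fact 2.4** ([Nes04, Section 2.2]). *Let $g$ be $1$-strongly convex and $\kappa$-smooth, with minimizer $V^*$. After $k$ gradient evaluations, the accelerated gradient method started at $0$ returns $V$ with $g(V)-g(V^*)\le\kappa\|V^*\|_F^2e^{-k/\sqrt\kappa}$. Consequently,*
$$\|\nabla g(V)\|_F^2\le2\kappa^2\|\nabla g(0)\|_F^2\,e^{-k/\sqrt\kappa}.$$

### 2.3 Tomography Model

**Definition 2.5** (Query model). The algorithm is given $d$, $n$, $\epsilon$ and $c$, where all $c_j>0$. A query is a pair $(X,y)$ with $X$ Hermitian and $y\in\mathbb R^n$. The answer is the vector $(\langle M_j,X\rangle)_j$ together with the matrix $\sum_jy_jM_j$. The algorithm succeeds if it outputs a density matrix $\hat\rho$ with $f(\hat\rho)-f^*\le\epsilon$, where $f^*=f(\rho^*)$ is the minimum over density matrices.

We extend $f$ to the positive semidefinite cone by the same formula. Where $f$ is finite, define
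$$R(X)=-\nabla f(X)=\sum_j\frac{c_jM_j}{\langle M_j,X\rangle},\qquad F(X)=f(X)-f^*+\operatorname{tr}[X]-1 .$$

**Lemma 2.6.** *Let $0\prec X\preceq Y$ and $a>0$.*

1. *$R(aX)=R(X)/a$, $R(Y)\preceq R(X)$, and $\|R(I)\|\le1$.*
2. *$F$ is convex, $\nabla F=I-R$, $F(\rho^*)=0$, and $F(I)\le d$.*
3. *$F(X)\ge f(X/\operatorname{tr}[X])-f^*\ge0$.*

*Proof.* Part 1 follows from the formula for $R$ and from $\operatorname{tr}[R(I)]=1$. Part 2 is immediate, using $f(I)\le f^*$, which holds because $\rho^*\preceq I$. For Part 3, the difference in the first inequality is $\operatorname{tr}[X]-1-\log\operatorname{tr}[X]\ge0$. ∎

## 3 Query Complexity

Section 3.1 states the general result. Section 3.2 proves the lower bound, and Section 3.3 proves the upper bound.

### 3.1 General Result

**Theorem 3.1.** *Let $\mathsf Q(\epsilon,d)$ be the least number of queries with which a deterministic algorithm succeeds on all instances of dimension at most $d$. For all sufficiently small $\epsilon$ and all $d\ge\epsilon^{-4}$,*
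$$\Omega(\epsilon^{-3/4})\le \mathsf Q(\epsilon,d)\le O(\epsilon^{-3/4}\log^2d+\log^3d).$$

*Proof.* Apply Theorem 3.2 with $T=\lfloor(10^{-6}/\epsilon)^{3/4}\rfloor$, for which the dimension is $O(\epsilon^{-13/4})$. The upper bound is Theorem 3.8. ∎

### 3.2 Lower Bound

**Theorem 3.2** (Lower bound). *For every $T\ge1$ there are $d=O(T^{13/3})$, $n=O(T^{10/3})$ and $c$ with the following property. For every deterministic algorithm making at most $T$ queries, there is an instance on which*
$$f(\hat\rho)-f^*>10^{-6}\,T^{-4/3}.$$
*In this instance $\sum_jM_j=I$, and $c_j=\langle M_j,\rho^*\rangle$ for a pure state $\rho^*$.*

The hard state is spread along a chain of hidden vectors, and each query reveals one of them. Short tests compare neighboring amplitudes. Long tests compare amplitudes $\tau$ steps apart.

**Definition 3.3** (Hard instances). Fix integers $\tau\ge2$ and $D\ge1$. Let
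$$L=\tau^2,\qquad N=\tau^3,\qquad W=44L^2,\qquad m=2W(N+1).$$
Write $\mathbb C^d=\mathcal H_0\oplus\dots\oplus\mathcal H_N$, where $\dim\mathcal H_0=1$ and the other blocks have dimension $D$. Let $\Pi_i$ be the projector onto $\mathcal H_i$.

Each block carries a unit vector $e_i\in\mathcal H_i$ and a matrix $0\preceq\Sigma_i\preceq\Pi_i/W$ with $\Sigma_ie_i=0$. The vector $e_0$ is fixed, and $\Sigma_0=0$. Let $\alpha_i=\tau^{-1/2}$ if $\tau$ divides $i$, and $\alpha_i=1$ otherwise.

A test $s$ consists of an index, a projector $Q_s$, a Hermitian matrix $E_s$ and a number $w_s$.

- For $1\le i\le N$, put $u_i=\alpha_{i-1}e_{i-1}-\alpha_ie_i$. The *short test* of index $i$ has
$$Q_s=\Pi_{i-1}+\Pi_i,\qquad E_s=\tfrac12\big(u_iu_i^\dagger-\alpha_{i-1}^2\Sigma_{i-1}-\alpha_i^2\Sigma_i\big),\qquad w_s=W-1.$$
- For $b\in\{\tau,2\tau,\dots,N\}$, put $a=b-\tau$. The *long test* of index $b$ has
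$$Q_s=\Pi_a+\Pi_b,\qquad E_s=\tfrac13\big(e_ae_b^\dagger+e_be_a^\dagger-2e_be_b^\dagger+2\Sigma_b\big),\qquad w_s=1.$$

Each test also carries a vector $\xi_s\in[-1,w_s]^m$ whose entries sum to zero. All but at most $N+1$ of these entries lie in $\{-1,w_s\}$. The test contributes the $m$ outcomes
$$M_{s,j}=\frac{Q_s+\xi_{s,j}E_s}{5m},\qquad 1\le j\le m.$$
Each block $i$ contributes one more outcome $(1-\deg(i)/5)\Pi_i$, where $\deg(i)\le4$ counts the tests that touch it.

Finally, let $\mu=1/(2L+1-\tau)$, let $\psi=\sqrt{\mu/\tau}\sum_{i=0}^N\alpha_i^{-1}e_i$, and let $\rho^*=\psi\psi^\dagger$. The vector $c$ is the outcome distribution of $\rho^*$.

We call $(e_i,\Sigma_i,\xi_s)$ the *hidden data*.

**Lemma 3.4.** *The outcome matrices are positive semidefinite and sum to $I$. The vector $c$ is a positive probability vector that does not depend on the hidden data. If a density matrix $\rho$ has outcome distribution $p$, then $f(\rho)-f^*=\mathrm{KL}(c\|p)$.*

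*Proof.* A short test satisfies $-Q_s/(2W)\preceq E_s\preceq Q_s$. For a long test, $E_s$ is supported on the range of $Q_s$, and $\|E_s\|\le(1+\sqrt2+2/W)/3\le1$. Hence $M_{s,j}\succeq0$ in both cases. The outcomes of test $s$ sum to $Q_s/5$, so all outcomes sum to $I$.

We have $\|\psi\|_2^2=\mu(L+1)+(\mu/\tau)(N-L)=1$. Moreover, $u_i^\dagger\psi=0$, $\Sigma_i\psi=0$, and $e_i^\dagger\psi=\sqrt\mu$ whenever $\tau$ divides $i$. So $\langle E_s,\rho^*\rangle=0$ for every test, and $c$ is determined by the positive numbers $\langle\Pi_i,\rho^*\rangle=\mu/(\tau\alpha_i^2)$. Finally, $f(\rho)-f(\rho^*)=\mathrm{KL}(c\|p)\ge0$. ∎

Next, we show that an accurate solution must find the last vector of the chain.

**Lemma 3.5.** *If a density matrix $\rho$ satisfies $e_N^\dagger\rho e_N\le1/W$, then $f(\rho)-f^*>(200L)^{-2}$.*

*Proof.* Let $p$ be the outcome distribution of $\rho$, let $\delta=\mathrm{KL}(c\|p)$, and let $x_i=e_i^\dagger\rho e_i$.

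**Short tests.** Fix a short test $s$, and let $J=\{j:\xi_{s,j}=W-1\}$. The numbers $(\xi_{s,j}+1)/W$ lie in $[0,1]$ and sum to $m/W$. At most $N+1$ of them are fractional, so $|J|\ge m/(2W)$. For $j\in J$,
$$\frac{W\langle E_s,\rho\rangle}{5m}\le p_{s,j}\le2(\sqrt{p_{s,j}}-\sqrt{c_{s,j}})^2+\frac{2\langle Q_s,\rho^*\rangle}{5m},$$
where the first step uses $E_s\preceq Q_s$, and the second step uses $c_{s,j}=\langle Q_s,\rho^*\rangle/(5m)$. Averaging over $J$ gives
$$\langle E_s,\rho\rangle\le20\sum_j(\sqrt{p_{s,j}}-\sqrt{c_{s,j}})^2+\frac2W\langle Q_s,\rho^*\rangle .$$
The projectors of the short tests sum to at most $2I$. By Fact 2.1, the sum of $\langle E_s,\rho\rangle$ over short tests is therefore at most $20\delta+4/W$. Since $\sum_i\Sigma_i\preceq I/W$, we get
$$\sum_{i=1}^Nu_i^\dagger\rho u_i\le40\delta+10/W.\tag{1}$$

**Long tests.** For a long test $s$, we have
$$\sum_j\xi_{s,j}(p_{s,j}-c_{s,j})=\frac{\|\xi_s\|_2^2}{5m}\langle E_s,\rho\rangle .$$
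Since $|\xi_{s,j}|\le1$ and $\|\xi_s\|_2^2\ge m/2$, this gives
$$|\langle E_s,\rho\rangle|\le10\sum_j|p_{s,j}-c_{s,j}|.\tag{2}$$

**Summing along the chain.** For the long test $s$ on blocks $a<b$,
$$\begin{aligned}x_a-x_b&=(e_a-e_b)^\dagger\rho(e_a-e_b)+3\langle E_s,\rho\rangle-2\langle\Sigma_b,\rho\rangle\\&\le L\sum_{i=a+1}^bu_i^\dagger\rho u_i+3|\langle E_s,\rho\rangle|,\end{aligned}$$
where the first step expands $E_s$, and the second step applies Cauchy–Schwarz to $e_a-e_b=\sqrt\tau\sum_{i=a+1}^bu_i$.

The extra outcome of block $0$ is $\frac35\Pi_0$, so it contributes $\frac35|\mu-x_0|$ to $\|p-c\|_1$. Summing over the long tests, we obtain
$$\begin{aligned}\mu-x_N&\le L\sum_{i=1}^Nu_i^\dagger\rho u_i+30\|p-c\|_1\\&\le40L\delta+10L/W+30\sqrt{2\delta},\end{aligned}$$
where the first step uses Eq. (2), and the second step uses Eq. (1) and Fact 2.1.

Now $\mu\ge1/(2L)$, $x_N\le L/W$ and $11L/W=1/(4L)$. Hence $1/(4L)\le40L\delta+30\sqrt{2\delta}$. If $\delta\le(200L)^{-2}$, the right side is below $0.22/L$, a contradiction. ∎

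The next lemma lets us choose the hidden data after seeing the queries. Its proof is in Appendix A.1.

**Lemma 3.6.** *Let $D=2WN^2$ and $1\le i\le N$. Fix $e_0,\dots,e_{i-1}$ and queries $(X_t,y_t)$ for $t\le i$. We can choose $e_i$, $\Sigma_i$, and $\xi_s$ for the tests $s$ of index $i$, as in Definition 3.3, so that for all $t\le i$ and $k<i$,*
$$e_i^\dagger X_te_k=0,\qquad\langle e_ie_i^\dagger-\Sigma_i,X_t\rangle=0,\qquad\sum_j\xi_{s,j}(y_t)_{s,j}=0 .$$

*Proof of Theorem 3.2.* Take $\tau=\lfloor T^{1/3}\rfloor+1$ and $D=2WN^2$. Then $T<N$, $d=O(\tau^{13})$ and $n=O(\tau^{10})$. Pad the algorithm with dummy queries so that it makes $N-1$ of them, and regard $(\hat\rho,0)$ as query $N$.

On receiving query $t$, we fix the hidden data of index $t$ by Lemma 3.6. We then answer as if $E_s=0$ for every test of index greater than $t$. This answer uses only data that are already fixed.

We check that the answer is correct for the final instance. Let $s$ have index $i>t$. Then $E_s$ is a linear combination of a cross term $e_ie_k^\dagger+e_ke_i^\dagger$ with $k<i$, and of terms $e_\ell e_\ell^\dagger-\Sigma_\ell$ with $\ell\in\{i-1,i\}$. Since $\ell\ge t$, Lemma 3.6 gives $\langle E_s,X_t\rangle=0$. It also gives $\sum_j\xi_{s,j}(y_t)_{s,j}=0$. So $E_s$ affects neither part of the answer.

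For the last query, $e_N^\dagger\hat\rho e_N=\langle\Sigma_N,\hat\rho\rangle\le1/W$. By Lemma 3.5 and $\tau\le2T^{1/3}$, the error exceeds $(200\tau^2)^{-2}\ge10^{-6}T^{-4/3}$. ∎

The same instances are hard for randomized algorithms at finite precision. On input $X\succ0$, an *$\eta$-accurate gradient oracle* may return any pair $(\tilde f,\tilde R)$ with $|\tilde f-f(X)|\le\eta$ and $e^{-\eta}R(X)\preceq\tilde R\preceq e^\eta R(X)$.

**Theorem 3.7.** *Let $T\ge1$ and $\eta\in(0,1)$. For every randomized algorithm making at most $T$ oracle calls, there are an instance with $d,n\le\mathrm{poly}(T/\eta)$ and an $\eta$-accurate gradient oracle such that $f(\hat\rho)-f^*>10^{-6}T^{-4/3}$ with probability at least $0.9$.*

The proof is in Appendix A.2.

### 3.3 Upper Bound

**Theorem 3.8** (Upper bound). *Algorithm 1 succeeds on every instance, using*
$$O\big(\epsilon^{-3/4}\log^2(d/\epsilon)+\log^3(d/\epsilon)\big)$$
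*evaluations of $R$.*

The parameters depend only on $d$ and $\epsilon$. Let $K=4+\log d$ and $\Lambda=4\log(6dK/\epsilon)$. Starting from $B_0=1/d$, define
$$\gamma_t=\frac{2\Lambda}{B_t}+\sqrt{\frac{2\Lambda}{B_t}},\qquad b_{t+1}=\frac1{4\gamma_t},\qquad B_{t+1}=B_t+b_{t+1}.$$
Let $t^*$ be the first index with $B_{t^*}\ge K/\epsilon$, and let $\zeta=1/(4Kt^*)$.

> **Algorithm 1.** Set $S_0=I/d$ and $H_0=(\log d)I$. For $t=1,\dots,t^*$:
>
> 1. Let $C_t=e^{-H_{t-1}/2}$. For $V\in\mathbb C^{d\times d}$, define
> $$g_t(V)=\|V-C_t\|_F^2+b_t\|V\|_F^2+B_t\,f(S_{t-1}+b_tVV^\dagger).$$
> Run the accelerated gradient method from $0$, with $\kappa=3+4b_t$, to find $V_t$ with $\|\nabla g_t(V_t)\|_F\le2\zeta$.
> 2. Set $P_t=V_tV_t^\dagger$, $S_t=S_{t-1}+b_tP_t$, and $\Delta_t=b_t(I-B_tR(S_t))$.
> 3. Obtain $H_t$ from $H_{t-1}+\Delta_t$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,\log(dt^*)\}$.
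>
> Output $S_{t^*}/\operatorname{tr}[S_{t^*}]$.

In the analysis, put $X_t=S_t/B_t$, so that $\Delta_t=b_t\nabla F(X_t)$. Define
$$\Phi_t=\operatorname{tr}[e^{-H_t}],\qquad\Psi_t=B_tF(X_t)+\Phi_t+\langle H_t,\rho^*\rangle .$$
Since $H_t\succeq-(\log\Phi_t)I$ and $\log x\le x/2$, we have
$$\Psi_t\ge B_tF(X_t)+\Phi_t/2.\tag{3}$$
We call round $t$ *stable* if
$$b_t\big(B_t\|R(S_{t-1})\|-1\big)\le1/2.$$

We will show that a stable round is cheap and barely increases $\Psi$, and that a bound on $\Psi$ makes the next round stable. We first record the properties of the schedule, which are proved in Appendix A.3.

**Lemma 3.9.** *We have $\log(2Kdt^*)\le\Lambda$, and $b_t\le\epsilon^{-1/2}$ for $t\le t^*$. There are $O(\Lambda^2)$ rounds with $B_{t-1}\le2\Lambda$, and they have $b_t\le1$. There are $O(\Lambda\epsilon^{-1/2})$ other rounds.*

**Lemma 3.10.** *If round $t$ is stable, then $g_t$ is $1$-strongly convex and $(3+4b_t)$-smooth. Moreover,*
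$$\Delta_t\succeq-I/2,\qquad\|(I+\Delta_t)V_t-C_t\|_F\le\zeta.$$

*Proof.* Write $b=b_t$, $B=B_t$, $Y=S_{t-1}+bVV^\dagger$ and $\Delta(V)=b(I-BR(Y))$. Since $R(Y)\preceq R(S_{t-1})$, stability gives
$$bB\,R(Y)\preceq(b+\tfrac12)I$$
for every $V$. Equivalently, $\Delta(V)\succeq-I/2$. Differentiating,
$$\nabla g_t(V)=2\big((I+\Delta(V))V-C_t\big).$$
Since $\Delta_t=\Delta(V_t)$, the two displayed claims follow.

The second derivative of $g_t$ in direction $U$ is
$$2\operatorname{tr}[U^\dagger(I+\Delta(V))U]+4b^2B\sum_jc_j\frac{(\operatorname{Re}\operatorname{tr}[V^\dagger M_jU])^2}{\langle M_j,Y\rangle^2}.$$
The first term is at least $\|U\|_F^2$, and the second is nonnegative. By Cauchy–Schwarz and $b\operatorname{tr}[V^\dagger M_jV]\le\langle M_j,Y\rangle$, the second term is at most $4bB\operatorname{tr}[U^\dagger R(Y)U]$. So the total is at most
$$(2+2b)\|U\|_F^2+2bB\operatorname{tr}[U^\dagger R(Y)U]\le(3+4b)\|U\|_F^2.\qquad∎$$

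**Lemma 3.11.** *If round $t$ is stable and $\Psi_{t-1}\le K$, then $\Psi_t\le\Psi_{t-1}+2/t^*$.*

*Proof.* **The loss.** We have
$$\begin{aligned}B_tF(X_t)-B_{t-1}F(X_{t-1})&\le b_tF(X_t)+B_{t-1}\langle\nabla F(X_t),X_t-X_{t-1}\rangle\\&=b_tF(X_t)+\langle\Delta_t,P_t-X_t\rangle\\&\le\langle\Delta_t,P_t-\rho^*\rangle\\&\le\langle\Delta_t,P_t\rangle+\langle H_{t-1}-H_t,\rho^*\rangle,\end{aligned}$$
where the first step is convexity, the second uses $B_{t-1}(X_t-X_{t-1})=b_t(P_t-X_t)$, the third uses convexity and $F(\rho^*)=0$, and the last uses $H_t\preceq H_{t-1}+\Delta_t$.

**The exponential potential.** It remains to show that $\langle\Delta_t,P_t\rangle\le\Phi_{t-1}-\Phi_t+2/t^*$. Let $Z=e^{-H_{t-1}}$ and $\tilde Z=(I+\Delta_t)P_t(I+\Delta_t)$. By Eq. (3), $\|C_t\|_F^2=\Phi_{t-1}\le2K$. Lemma 3.10 then gives
$$\|\tilde Z-Z\|_1\le2\zeta\sqrt{2K}+\zeta^2\le1/t^*.$$
For every real $x\ge-1/2$,
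$$\frac{x}{(1+x)^2}\le\frac x{1+x}\le1-e^{-x},\qquad|1-e^{-x}|\le1.\tag{4}$$
Therefore
$$\begin{aligned}\langle\Delta_t,P_t\rangle&=\langle\tilde Z,\Delta_t(I+\Delta_t)^{-2}\rangle\\&\le\langle\tilde Z,I-e^{-\Delta_t}\rangle\\&\le\langle Z,I-e^{-\Delta_t}\rangle+1/t^*\\&\le\Phi_{t-1}-\operatorname{tr}[e^{-H_{t-1}-\Delta_t}]+1/t^*\\&\le\Phi_{t-1}-\Phi_t+2/t^*,\end{aligned}$$
where the second and third steps use Eq. (4) and $\Delta_t\succeq-I/2$, and the fourth step is Fact 2.2. The last step holds because Step 3 raises each of the $d$ eigenvalues of the exponential by at most $1/(dt^*)$. ∎

**Lemma 3.12.** *If $\Psi_s\le K$ for all $0\le s\le t$, then round $t+1$ is stable.*

*Proof.* By Eq. (3) and Step 3, the spectrum of each $H_s$ lies in $[-\log(2K),\log(dt^*)]$. This interval has length at most $\Lambda$ by Lemma 3.9.

Let $r=\|R(S_t)\|$, let $v$ be a unit top eigenvector of $R(S_t)$, and let $\lambda=B_tr$. We claim that $\lambda\le1+\gamma_t$, and we may assume $\lambda>1$. Since $B_0r\le B_0\|R(S_0)\|\le1$, there is a largest $k<t$ with $B_kr\le1$. Then
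$$\begin{aligned}\Lambda&\ge v^\dagger(H_k-H_t)v\\&\ge-\sum_{s=k+1}^tv^\dagger\Delta_sv\\&\ge\sum_{s=k+1}^tb_s(B_sr-1)\\&\ge\int_{1/r}^{B_t}(xr-1)\,\mathrm dx=\frac{(\lambda-1)^2}{2r},\end{aligned}$$
where the second step uses $H_s\preceq H_{s-1}+\Delta_s$, and the third step uses $R(S_s)\succeq R(S_t)$. The fourth step compares the integral of the nondecreasing function $\max\{xr-1,0\}$ with its right Riemann sum.

Put $q=2\Lambda/B_t$. We have shown that $(\lambda-1)^2\le q\lambda$. On the other hand, $\gamma_t=q+\sqrt q$ satisfies $\gamma_t^2\ge q(1+\gamma_t)$. Since $x^2/(1+x)$ is increasing for $x\ge0$, the claim follows. Finally,
$$b_{t+1}(B_{t+1}r-1)=b_{t+1}(\lambda-1)+\frac{b_{t+1}^2\lambda}{B_t}\le\frac14+\frac{1+\gamma_t}{16\gamma_t^2B_t}\le\frac14+\frac1{32\Lambda}\le\frac12.\qquad∎$$

*Proof of Theorem 3.8.* Since $X_0=I$, Lemma 2.6 gives $\Psi_0\le2+\log d=K-2$. By induction with Lemmas 3.11 and 3.12, every round is stable and $\Psi_t\le K-2+2t/t^*$. Eq. (3) gives $F(X_{t^*})\le K/B_{t^*}\le\epsilon$. The output is therefore correct by Lemma 2.6.

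We have $\|\nabla g_t(0)\|_F^2=4\Phi_{t-1}\le8K$. By Fact 2.4, Lemma 3.9 and Lemma 3.10, round $t$ uses $O(\sqrt{1+b_t}\,\Lambda)$ evaluations of $R$. Summing over the two kinds of rounds in Lemma 3.9 gives
$$O(\Lambda^2)\cdot O(\Lambda)+O(\Lambda\epsilon^{-1/2})\cdot O(\epsilon^{-1/4}\Lambda).$$
Since $\Lambda=O(\log(d/\epsilon))$, this is the stated bound. ∎

## 4 Discussion

**Practical Implications.** Algorithm 1 needs no lower bound on the outcome probabilities, no rank assumption and no line search. Its extra work is a constant number of matrix products per gradient and one eigendecomposition per round. The lower bound shows that no choice of momentum or step sizes can give a dimension-free $1/T^2$ guarantee for tomography. We have not tested the algorithm numerically.

**Technical Novelty.** The usual analysis of matrix multiplicative weights bounds the update $\Delta_t$ on both sides. In our algorithm, $\Delta_t$ may have very large positive eigenvalues. The step we play is approximately $(I+\Delta_t)^{-1}e^{-H_{t-1}}(I+\Delta_t)^{-1}$, and it needs only $\Delta_t\succeq-I/2$. The same one-sided bound makes the factored subproblem strongly convex. The bound maintains itself, because a large eigenvalue of $R$ must also have been large in earlier rounds (Lemma 3.12).

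In the lower bound, the short tests create a chain of length $N$. The long tests raise the loss of an unfinished chain to order $N^{-4/3}$. They reveal no shortcut, because each one vanishes on all queries made before the chain reaches its far end. Both proofs split the exponent in the same way: about $\epsilon^{-1/2}$ stages, each costing about $\epsilon^{-1/4}$ queries.

## 5 Conclusion and Future Directions

We showed that the deterministic query complexity of high-dimensional maximum-likelihood tomography is $\widetilde\Theta(\epsilon^{-3/4})$. The logarithmic factors remain to be determined. Our randomized lower bound uses finite precision, and we do not know whether randomization helps when answers are exact. The hard instances use non-commuting operators, so we make no optimality claim for diagonal instances. It would also be interesting to find the optimal bound when $d$ is small compared with $1/\epsilon$.

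# Appendix

**Roadmap.** Appendix A.1 constructs the hidden data. Appendix A.2 proves the randomized lower bound. Appendix A.3 analyzes the step sizes.

## A Missing Proofs

### A.1 Choosing the Hidden Data

*Proof of Lemma 3.6.* Let $\mathcal H'\subseteq\mathcal H_i$ consist of the vectors orthogonal to $X_te_k$ for all $t\le i$ and $k<i$. Since $N\ge8$, its dimension is at least $D-N^2>W(N+1)^2$.

Choose unit vectors $z_1,\dots,z_{W(i+1)+1}\in\mathcal H'$ one at a time. Each must be orthogonal to $z_a$ and $X_tz_a$ for all earlier $a$ and all $t\le i$. This imposes at most $W(i+1)^2$ linear constraints, so the choice is always possible. The vectors are orthonormal, and $z_b^\dagger X_tz_a=0$ for $a\ne b$.

Apply Fact 2.3 to the points $(z_a^\dagger X_tz_a)_{t\le i}\in\mathbb R^i$. We get groups $G_0,\dots,G_W$, with convex weights $\lambda_a$ on each group, whose weighted averages coincide. Let $v_\ell=\sum_{a\in G_\ell}\sqrt{\lambda_a}\,z_a$. These vectors are orthonormal, and for each $t\le i$ the value $v_\ell^\dagger X_tv_\ell$ does not depend on $\ell$. So
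$$e_i=v_0,\qquad\Sigma_i=\frac1W\sum_{\ell=1}^Wv_\ell v_\ell^\dagger$$
have the required properties.

For a test $s$ of index $i$, consider the vectors $\xi\in[-1,w_s]^m$ with $\sum_j\xi_j=0$ and $\sum_j\xi_j(y_t)_{s,j}=0$ for all $t\le i$. They form a polytope that contains $0$. It is cut from the box by at most $N+1$ equations, so a vertex has at most $N+1$ entries outside $\{-1,w_s\}$. Take $\xi_s$ to be a vertex. ∎

### A.2 Lower Bound for Randomized Algorithms

*Proof of Theorem 3.7.* Use Definition 3.3 with $\tau=\lfloor T^{1/3}\rfloor+1$ and $D=\lceil(400N^2W/\eta)^2\rceil$. Set every $\Sigma_i=0$, and fix any admissible vectors $\xi_s$. Draw $e_1,\dots,e_N$ independently and uniformly from the unit spheres of their blocks.

First consider the run in which call $t$ receives the value and gradient of the *truncated* instance, where $E_s$ is replaced by $0$ for all tests of index greater than $t$. In this run, the query $X_t$ is independent of $(e_t,\dots,e_N)$, and the output is independent of $e_N$.

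Let $s$ be a test on blocks $a<b$ with $b>t$. Condition on $X_t$ and $e_a$. Then
$$\mathbb E[e_b^\dagger X_te_b]=\frac{\langle\Pi_b,X_t\rangle}D,\qquad|e_a^\dagger X_te_b|^2\le\langle\Pi_a,X_t\rangle\,e_b^\dagger X_te_b.$$
The term $e_ae_a^\dagger$ occurs in $E_s$ only for short tests. In that case $a\ge t$, so $e_a^\dagger X_te_a$ has mean $\langle\Pi_a,X_t\rangle/D$ given $X_t$. The matrix $E_s$ has at most four terms, with coefficients of modulus at most one. Hence
$$\mathbb E\left[\frac{|\langle E_s,X_t\rangle|}{\langle Q_s,X_t\rangle}\right]\le\frac4{\sqrt D}.$$
There are at most $2N^2$ such pairs $(s,t)$. By Markov's inequality, all these ratios are at most $\eta/(2W)$, except with probability $16N^2W/(\eta\sqrt D)\le0.04$. Also $e_N^\dagger\hat\rho e_N\le1/W$, except with probability $W/D\le0.01$.

Suppose both events hold. Since $|\xi_{s,j}|\le W$, each $\langle M_{s,j},X_t\rangle$ is within a factor $e^{\pm\eta}$ of its truncated value. So the returned function value is $\eta$-accurate. For a truncated test, the true contribution to $R(X_t)$ is within a factor $e^{\pm\eta}$, in the semidefinite order, of
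$$\frac{\langle Q_s,\rho^*\rangle}{\langle Q_s,X_t\rangle}\sum_jM_{s,j}=\frac{\langle Q_s,\rho^*\rangle}{5\langle Q_s,X_t\rangle}Q_s.$$
This is exactly its truncated contribution, so the returned gradient is $\eta$-accurate too. Lemma 3.5 gives the claimed error.

Now define the oracle to return the truncated answer when it is $\eta$-accurate, and the exact answer otherwise. This oracle is always valid, and it reproduces the run above when both events hold. Averaging over $e_1,\dots,e_N$ yields a fixed instance. ∎

### A.3 Step Sizes

*Proof of Lemma 3.9.* The sequence $b_t$ is increasing, and $b_1\ge1/(16d\Lambda)$. So $t^*\le1+16d\Lambda K/\epsilon\le17d\Lambda K/\epsilon$. Using $\Lambda\le e^{\Lambda/2}$ and $e^{\Lambda/2}=36d^2K^2/\epsilon^2$, we get
$$2Kdt^*\le34d^2K^2\Lambda/\epsilon\le e^\Lambda.$$
Next, $b_t\le\sqrt{B_{t-1}/(32\Lambda)}$. This is at most $\epsilon^{-1/2}$, because $B_{t-1}<K/\epsilon$ and $K\le\Lambda$. It is at most $1$ when $B_{t-1}\le2\Lambda$.

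If $B_{t-1}\le2\Lambda$, then $b_t\ge B_{t-1}/(16\Lambda)$. So there are $O(\Lambda\log(d\Lambda))=O(\Lambda^2)$ such rounds.

If $B_{t-1}>2\Lambda$, then $\sqrt{B_{t-1}/(128\Lambda)}\le b_t\le B_{t-1}$. Hence
$$\sqrt{B_t}-\sqrt{B_{t-1}}\ge\frac{b_t}{3\sqrt{B_{t-1}}}\ge\frac1{3\sqrt{128\Lambda}}.$$
So there are $O(\sqrt{\Lambda K/\epsilon})=O(\Lambda\epsilon^{-1/2})$ such rounds. ∎
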